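# One Replication, One Linear Measurement: The Finite-Budget Limits of Additive Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Additive priors make Bayesian optimization feasible for discrete simulation problems with trillions of solutions, but it has not been known how much progress any algorithm can make under such a prior with a limited budget. We answer this question for objectives that are sums over many groups of decision variables. First, one noisy replication is asymptotically worth exactly as much as one noise-free, freely chosen linear functional of the group functions. This holds for every integrable prior with independent, identically distributed groups, and in the worst case over every compact class of group functions. Second, for Gaussian priors the Bayes-optimal progress is determined, within a factor of six and an arbitrarily small error per group, by sensing problems that each involve one group. The groups may differ and may be arbitrarily large. Their number need only be polynomial in the budget per group, the inverse error and the noise level. For sums of critical planar Gaussian Markov random fields we obtain the optimal order of progress: a constant fraction of the attainable improvement requires a number of replications logarithmic in the number of solutions. We also give a prior under which exploring one group at a time requires nearly the cube of the budget per group.

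Keywords: simulation; discrete simulation optimization; Bayesian optimization; additive models; Gaussian Markov random fields; supersaturated designs

## 1. Introduction

In discrete simulation optimization (DSO), one minimizes the expected output of a stochastic simulation over a finite set of solutions. When the decision vector is high-dimensional, almost none of the solutions can be simulated. The useful measure of an algorithm is then the improvement it delivers within its budget.

Bayesian optimization (BO) uses a prior on the objective to draw inferences about unsimulated solutions. Salemi et al. (2019) developed Gaussian Markov random field (GMRF) priors for this purpose. Avci et al. (2026) carried them to high dimensions with Dice and Slice Simulation Optimization (DASSO), whose prior is a sum of independent GMRFs on $g$ small groups of variables plus a random effect. Its dice stage may change many groups at once, and its slice stage searches within one group. DASSO improves quickly in experiments, but its guarantee is asymptotic, and its authors stress that early progress is what matters.

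This leaves two questions. How much progress is possible with $n$ replications under an additive prior? Can it be achieved without planning over the exponentially large joint space?

One might expect the best policy to divide the budget among the groups and solve $g$ small problems. We show that much more is possible. Our contributions are as follows.

- **An exact equivalence.** As $g\to\infty$, replications achieve the same optimality gap per group as equally many exact linear measurements. No Gaussian assumption on the objective is needed, and the result has a frequentist form (Theorem 1).
- **A decomposition.** For Gaussian priors, the Bayes-optimal progress agrees up to universal constants with a sum of one-group values. The result is nonasymptotic and does not depend on the sizes or covariance structures of the groups (Theorem 2).
- **Two consequences.** We find the optimal rate for planar GMRF groups (Theorem 3), and a nearly cubic separation between joint and one-group-at-a-time exploration (Theorem 4).

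Section 2 discusses related work and Section 3 defines the problem. Section 4 develops the policies and the two main theorems. Section 5 gives the examples and Section 6 concludes. The e-companion contains the proofs.

## 2. Literature Review

Guarantees for additive BO have mainly been regret bounds for particular acquisition rules, stated in terms of information gain (Kandasamy et al. 2015, Rolland et al. 2018). They do not identify the best performance for a given prior and budget. Grünewälder et al. (2010) and Wüthrich et al. (2021) treat limited budgets. The latter guarantee roughly a fraction $\sqrt{\log n/\log|\mathcal X|}$ of the optimal improvement on a finite set $\mathcal X$, which is sharp for the least favorable Gaussian prior. Peng and Yang (2026) study pooled readings on product spaces when few groups have an effect. We assume no sparsity.

Information-based complexity compares function values with arbitrary linear functionals (Novak and Woźniakowski 2011). For $L_2$ approximation the two are often nearly equally powerful (Dolbeault et al. 2023), including for additive random fields (Lifshits and Zani 2015). Those results concern reconstructing the whole function. Optimization is nonlinear and depends on adaptivity, and our equivalence loses nothing to first order.

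Theorem 2 is a direct sum theorem, in that it compares many independent problems with a single one. Such theorems are usually studied for queries that touch one instance; see Belov et al. (2026) for recent results. A replication touches all instances, so a closer analogue is amortized communication (Braverman and Rao 2014). Our one-group problem is the energy-constrained adaptive sensing model of Haupt et al. (2011) and Arias-Castro et al. (2013).

Several of our tools have precedents.

- The design in Section 4.1 is related to coin-weighing constructions (Lindström 1965, Cantor and Mills 1966). Its use of codes follows an idea of Alon et al. (2012).
- Sampling a transcript in pieces of small information content is an idea of Barak et al. (2013).
- Back-projecting a Gaussian sketch is the first step of approximate message passing (Donoho et al. 2009).
- Exchange arguments are classical in optimal design (Fedorov 1972).
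- Reproducing a transcript exactly on an auxiliary Gaussian object also appears, for matrix queries, in arXiv:2612.24697.

## 3. Additive Simulation Optimization with a Finite Budget

Let $\mathcal X=\mathcal X^{(1)}\times\cdots\times\mathcal X^{(g)}$ be finite. We call the elements of $\mathcal X^{(\rho)}$ the *components* of group $\rho$. The goal is to minimize
$$y(\boldsymbol x)=\sum_{\rho=1}^g f_\rho(\boldsymbol x^{(\rho)}).$$
A replication at $\boldsymbol x$ returns $y(\boldsymbol x)$ plus independent $\mathrm N(0,\tau^2)$ noise, where $\tau\ge0$ is known. Section 4.5 adds the random effect of DASSO. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 3.1. Simulation Policies and Linear Policies

A *simulation policy* with budget $n$ runs at most $n$ replications and then recommends a solution $\hat{\boldsymbol x}$. Its optimality gap is $y(\hat{\boldsymbol x})-\min y$.

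A *linear policy* instead makes at most $n$ measurements. Each is the exact value of
$$\sum_\rho\sum_{x\in\mathcal X^{(\rho)}}a_\rho(x)f_\rho(x)$$
for real weights of the policy's choosing. In a multi-product inventory problem, it could ask for the exact cost of one product, or for an average of that cost over a million ordering rules.

All policies may be adaptive and randomized. A linear policy can imitate a simulation policy by generating the noise itself.

### 3.2. Gaussian Priors and the One-Group Problem

Suppose the $f_\rho$ are independent centered Gaussian vectors, such as GMRFs. Fix a representation $f_\rho(x)=\langle\phi_\rho(x),\theta_\rho\rangle$ with independent standard normal vectors $\theta_\rho$. Let $\sigma>0$ satisfy
$$\operatorname{Var}[f_\rho(x)-f_\rho(x')]\le\sigma^2\quad\text{for all }\rho,x,x'.$$
The *progress* of a policy is $\mathrm E[y(\boldsymbol x_0)-y(\hat{\boldsymbol x})]$, where $\boldsymbol x_0$ is any fixed solution. Maximizing progress is the same as minimizing the expected gap. Let $V(n)$ and $V^{\rm lin}(n)$ be the suprema of progress over simulation and linear policies with budget $n$.

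A *sensing policy* works on one group. For a bounded number of steps it adaptively chooses vectors $v_t$ and observes $\langle v_t,\theta_\rho\rangle$ plus independent $\mathrm N(0,1)$ noise. It then recommends a component. Its *energy* is $\sum_t\|v_t\|^2$.

Let $U_\rho(e)$ be the supremum of progress in group $\rho$ with expected energy at most $e$, and define
$$U(n)=\sup\Big\{\sum_\rho U_\rho(e_\rho):e_\rho\ge0,\ \sum_\rho e_\rho\le n\Big\}.$$
Randomizing between policies shows that $U$ is concave, and $U(0)=0$.

### 3.3. Intermezzo

A replication yields one number, and the solution simulated contains one component of each group. Learning an average over many components of every group would therefore seem to take many replications per group. However, a search needs only certain combinations of the components' values. All other combinations may be confounded with one another. The next section confines these unwanted combinations, for all groups together, to a vanishing fraction of the degrees of freedom.

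## 4. Sharing Replications among Groups

### 4.1. A Design with One Clear Contrast per Group

An *$m$-term contrast* of a function $f$ is a sum $\sum_{j=1}^m[f(x_j)-f(x_j')]$, with repetitions allowed.

**PROPOSITION 1.** *Let $N=2^r$, and let $m$ be a power of two with $2m\le N^{1/3}$. Choose at most $(1-2e^{-r/5000})N$ groups and an arbitrary $m$-term contrast for each. There is a design with $N$ replications that, for every additive objective, estimates all these contrasts with independent $\mathrm N(0,4m^2\tau^2/N)$ errors.*

The cost per contrast thus tends to one replication, even though each contrast may involve polynomially many components. The effect is already visible at small sizes. A variant with 64 runs isolates a contrast of eight components in each of 20 groups, although the model on those components has 141 free parameters.

### 4.2. Arbitrary Priors and the Worst Case

In this subsection every group has $k$ components. Each $f_\rho\in\mathbb R^k$ sums to zero, as in the functional analysis of variance. We consider two settings.

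- *Bayesian.* The $f_\rho$ are independent draws from a fixed distribution with $\mathrm E\|f_\rho\|<\infty$. A policy is scored by its expected gap.
- *Worst case.* The $f_\rho$ lie in a fixed compact set $\mathcal K$. A policy is scored by its largest expected gap over $\mathcal K^g$.

In either setting, let $G_g(n)$ and $G_g^{\rm lin}(n)$ be the infima of the score over simulation and linear policies.

**THEOREM 1.** *In both settings, if $\tau^2=o(g)$, then for every $\alpha>0$,*
$$\lim_{g\to\infty}\frac{G_g(\lfloor\alpha g\rfloor)}g=\lim_{g\to\infty}\frac{G^{\rm lin}_g(\lfloor\alpha g\rfloor)}g=\inf_{b\ge1}\frac{G_b^{\rm lin}(\lfloor\alpha b\rfloor)}b .$$

Per number observed, no linear information is asymptotically more valuable than an ordinary replication.

The noise condition is sharp. Let $f_\rho=\pm(1,-1)$ with independent fair signs, and let $\alpha\ge1$. A linear policy then has gap zero. If $\tau^2=\beta g$ with $\beta>0$, a simulation policy misjudges each sign with probability at least $\Phi(-\sqrt{\alpha/\beta})$, even when told the other signs. Here $\Phi$ is the standard normal distribution function.

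### 4.3. From the Joint Problem to One-Group Problems

The limit in Theorem 1 still involves arbitrarily many groups, and the theorem gives no rate. We remove both limitations in the Gaussian setting of Section 3.2, which is assumed from here on.

**PROPOSITION 2.** *For every $\kappa>0$, $V^{\rm lin}(n)\le\sqrt{1+1/\kappa}\;U(\kappa n)$.*

Observing sums makes the groups dependent under the posterior. Proposition 2 bounds what any policy can gain from that dependence.

### 4.4. From One-Group Problems to Contrasts

For the converse, a sensing policy presents three difficulties. It may take very many steps, its observations may each deserve only a fraction of a replication, and they need not be contrasts. We address these in turn. Fix $\delta\in(0,1/2]$ and let $\Lambda=\lceil\delta^{-10}\rceil$.

**PROPOSITION 3.** *A sensing policy with expected energy $e$ can be replaced by one with at most $\Lambda$ steps, all $\|v_t\|\le2$, and expected energy at most $3.9e+C\delta$. The loss of progress is at most $C\delta\sigma(1+e)$.*

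**PROPOSITION 4.** *Consider any block of groups, each with a sensing policy having at most $\Lambda$ steps, all $\|v_t\|\le2$, and expected energy $e_\rho$. There is a linear policy on the block that loses at most $\delta\sigma$ of progress per group. Its number of measurements is random, with mean at most $\sum_\rho(e_\rho+\delta)+\delta^{-C}$.*

**PROPOSITION 5.** *Let $f$ be a centered Gaussian function on a finite set, with $\operatorname{Var}[f(x)-f(x')]\le\bar\sigma^2$. A linear policy for $f$ with at most $T$ measurements can be replaced by a policy that observes only $m$-term contrasts with independent $\mathrm N(0,m\bar\sigma^2)$ errors. The number of observations has the same distribution, and the loss of progress is at most $4\bar\sigma T/\sqrt m$.*

An arbitrary linear functional need not be close to any short contrast. The proof of Proposition 5 instead runs the original policy exactly on a second Gaussian function whose differences are uniformly close to those of $f$.

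### 4.5. The Policy and Its Guarantee

**Algorithm 1** Shared replications

1. Allocate energy $n/4$ among the groups and choose sensing policies that nearly attain $U(n/4)$.
2. Shorten each policy by Proposition 3.
3. Partition the groups into blocks of size polynomial in $1/\delta$. Combine the policies in each block by Proposition 4.
4. Cap each block's number of measurements, and convert them to contrasts by Proposition 5.
5. Treating blocks as groups, answer the pending contrasts in rounds by Proposition 1.
6. Return the recommended components, or $\boldsymbol x_0$ if the budget runs out first.

**THEOREM 2.** *Let $n=\alpha g$ with $\alpha\ge1$, and let $\varepsilon\in(0,1/2]$. If*
$$g\ge(\alpha/\varepsilon)^C(1+\tau^2/\sigma^2),\tag{1}$$
*then*
$$\tfrac14U(n)-\varepsilon\sigma g\ \le\ U(n/4)-\varepsilon\sigma g\ \le\ V(n)\ \le\ V^{\rm lin}(n)\ \le\ \sqrt2\,U(n).$$
*Algorithm 1 attains the lower bound.*

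Since $4\sqrt2<6$, it follows that
$$V(n)\ge V^{\rm lin}(n)/6-\varepsilon\sigma g.\tag{2}$$
Taking $\kappa=1/\varepsilon$ in Proposition 2 gives a second form. With $\lceil4n/\varepsilon\rceil$ replications, and a larger $C$ in (1), Algorithm 1 makes progress at least $(1-\varepsilon)V^{\rm lin}(n)-\varepsilon\sigma g$.

After the initial allocation, each block chooses its contrasts independently of the others, and the block size does not grow with $g$. No acquisition function is maximized over $\mathcal X$.

**Remark.** Suppose that $y$ also contains independent effects $W(\boldsymbol x)\sim\mathrm N(0,\sigma_W^2)$, as in DASSO, and that each group has at least two components. Let $\tau^2$ now denote $\sigma_W^2$ plus the noise variance. Under (1), we still have $U(n/4)-\varepsilon\sigma g\le V(n)\le\sqrt2\,U(n)+\varepsilon\sigma g$.

## 5. Examples

### 5.1. Planar GMRF Groups

The inventory example of Avci et al. (2026) has one two-dimensional group per product. Let each group be $\{1,\dots,K\}^2$ with precision matrix $I-A/4$, where $A$ is the lattice adjacency matrix. This is the isotropic, most strongly correlated limit of their parameter family.

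**THEOREM 3.** *If $K\ge100$ and $g\ge(\log K)^C(1+\tau^2)$, then for all $n\ge g$,*
$$V(n)\asymp\min\Big\{\sqrt{n\log|\mathcal X|},\ \log|\mathcal X|\Big\},\qquad \mathrm E[-\min y]\asymp\log|\mathcal X|,$$
*with universal constants.*

Thus order $\log|\mathcal X|$ replications are necessary and sufficient for a fixed, sufficiently small fraction of the attainable improvement. At this budget, the fraction guaranteed for general Gaussian priors by Wüthrich et al. (2021) tends to zero.

### 5.2. A Prior under Which Slices Are Slow

Call a simulation policy a *slice policy* if each simulated solution after the first contains at most one component not used before. This class includes all block-coordinate searches and permits free recombination of earlier components. It does not include the dice stage of DASSO.

**THEOREM 4.** *For every sufficiently large integer $\alpha$ there is a Gaussian group prior with $\sigma^2=8$ such that, for $g\ge\alpha^C(1+\tau^2)$ independent copies:*

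*(a) $V(\alpha g)\ge cg\log\alpha$;*

*(b) every slice policy with at most $g\alpha^3/\log^6\alpha$ replications makes progress at most $Cg\sqrt{\log\alpha}$, even without noise.*

Hence Theorem 2 would be false if its one-group problem were ordinary optimization by function values. Independent problems can be polynomially cheaper to solve together, through their sum alone, than one at a time.

## 6. Conclusion

We have characterized finite-budget progress for additive DSO with many groups. A replication has the same asymptotic value as an arbitrary linear measurement. Under Gaussian priors, the joint problem reduces to one-group problems at a constant-factor cost.

The results have limits. The exponent in (1) is large, so Algorithm 1 is not proposed as a practical replacement for DASSO, whose acquisition rule we have not analyzed. The one-group problem may itself be hard. The optimal progress is also not determined here when the variance of the noise or of the random effect is proportional to $g$.

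# Electronic Companion

## EC.1. Useful Lemmas

We use the standard Gaussian updating formulas. After $t$ adaptive linear observations of $\theta\sim\mathrm N(0,I)$, exact or with Gaussian noise, the posterior is $\mathrm N(\mu_t,\Sigma_t)$ with
$$\mu_t=\sum_{i\le t}\xi_iu_i,\qquad\Sigma_t=I-\sum_{i\le t}u_iu_i^\top .$$
Each $u_i$ is determined by the past, and $\xi_i$ is standard normal given the past. We have $\|u_i\|\le1$, and $\|u_i\|\le\|v_i\|$ for a sensing step.

**LEMMA EC.1.** *Let $f(x)=\langle\phi(x),\theta\rangle$ have differences of variance at most $\sigma^2$. For a policy stopping at time $T$, put $D=f(x_0)-f(\hat x)$. Let $e$ be $\mathrm ET$ or, for a sensing policy, its expected energy. Then $\mathrm ED\le\sigma\sqrt e$ and $\mathrm ED^2\le\sigma^2(1+e)$. Consequently:*

*(a) returning $x_0$ on an event of probability $p$ loses at most $\sigma\sqrt{p(1+e)}$;*

*(b) if two policies have cost at most $e$ and their laws of $(\theta,\hat x)$ are within total variation distance $p$, their progress differs by at most $2\sigma\sqrt{p(1+e)}$.*

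*Proof.* Given the history, $D$ is normal with variance at most $\sigma^2$ and mean at most $\sigma\|\mu_T\|$ in absolute value. Also $\mathrm E\|\mu_T\|^2=\mathrm E\sum_{i\le T}\|u_i\|^2\le e$. Parts (a) and (b) follow from Cauchy–Schwarz, with a maximal coupling for (b). □

**LEMMA EC.2.** *Let $b=\sum_i\xi_iu_i$ be a finite sum in which $u_i$ is determined by the past and $\xi_i$ is standard normal given the past. If $\sum_i\|u_i\|^2\le h$, then $\mathrm E\exp(\|b\|^2/4h)\le\sqrt2$.*

*Proof.* For $0\le2\lambda\|u\|^2<1$, a Gaussian integral gives
$$\mathrm Ee^{\lambda\|x+\xi u\|^2}\le(1-2\lambda\|u\|^2)^{-1/2}\exp\frac{\lambda\|x\|^2}{1-2\lambda\|u\|^2}.$$
Let $b_i$ be the partial sums and let $h_i=h+\sum_{j\le i}\|u_j\|^2\le2h$. The inequality shows that $h_i^{-1/2}\exp(\|b_i\|^2/2h_i)$ is a supermartingale. Its initial value is $h^{-1/2}$. □

**LEMMA EC.3.** *If $\mathrm E_Pe^{|X|/\Gamma}\le2$ and $0<\lambda\le1/(2\Gamma)$, then*
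$$\mathrm E_{\hat P}X\le\mathrm E_PX+\mathrm{KL}(\hat P\|P)/\lambda+C\lambda\Gamma^2.$$

*Proof.* Use the entropy inequality $\lambda\mathrm E_{\hat P}X\le\mathrm{KL}(\hat P\|P)+\log\mathrm E_Pe^{\lambda X}$ and the bound $e^x\le1+x+x^2e^{|x|}$. □

**LEMMA EC.4.** *Suppose $\mathrm E\exp(H_{ij}^2/4)\le\sqrt2$ for all $i,j\ge1$. For arbitrary random indices $I,J\le T$, we have $\mathrm EH_{IJ}^2\le C\log(2+\mathrm ET)$.*

*Proof.* We have $H_{IJ}^2/4\le\log\sum_{i,j}(ij)^{-2}e^{H_{ij}^2/4}+4\log T$. Apply Jensen's inequality to both terms. □

## EC.2. Proofs for Section 4

### Proof of Proposition 1

Write $|s|$ for Hamming weight and let
$$S=\{s\in\mathbb F_2^r:0.49r\le|s|\le0.51r\}.$$
Hoeffding's inequality gives $|S|\ge(1-2e^{-r/5000})N$.

For each $s\in S$ we construct a subspace $H_s$ of size $2m$ with $H_s\cap S=\{s\}$. Consider the subspaces that contain $s$, are supported within the support of $s$, and have all nonzero weights greater than $0.02r$. The subspace $\{0,s\}$ qualifies. Let $H$ be a maximal one.

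By maximality, every vector supported within the support of $s$ is within distance $0.02r$ of $H$. A Hamming ball of that radius has at most $2^{0.15r}$ points, so $|H|\ge2^{0.34r}\ge2m$. If $u\in H\setminus\{s\}$, then $|u|=|s|-|u+s|<0.49r$, so $u\notin S$. Take $H_s$ to be any subspace of $H$ of size $2m$ containing $s$.

Label the chosen groups by distinct elements of $S$, and index the runs by $t\in\mathbb F_2^r$. The subspace $H_s^\perp$ has $2m$ cosets. On $m$ of them $s\cdot t=0$, and we assign to these the components $x_1,\dots,x_m$ of group $s$. We assign $x_1',\dots,x_m'$ to the others. In run $t$, group $s$ uses the component assigned to the coset of $t$. All unchosen groups are held fixed. Let $Y_t$ be the output.

As a function of $t$, the contribution of group $s$ is constant on cosets of $H_s^\perp$. Its Fourier transform is therefore supported in $H_s$, which contains no other label. Since also $0\notin S$,
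$$\frac{2m}N\sum_t(-1)^{s\cdot t}Y_t=\sum_{j=1}^m[f_s(x_j)-f_s(x_j')]+\text{error}.$$
By orthogonality of characters, the errors are independent $\mathrm N(0,4m^2\tau^2/N)$. □

The 64-run variant takes $r=6$, labels the groups by the vectors of weight three, and lets $H_s$ contain all vectors supported within the support of $s$.

### Proof of Theorem 1

Let $\gamma$ be the infimum in the statement. We have $G_g(\lfloor\alpha g\rfloor)\ge G_g^{\rm lin}(\lfloor\alpha g\rfloor)\ge g\gamma$. It therefore suffices to fix $b$, put $n_b=\lfloor\alpha b\rfloor$, and prove
$$\limsup_g G_g(\lfloor\alpha g\rfloor)/g\le G_b^{\rm lin}(n_b)/b.\tag{EC.1}$$

Let $F=(f_1,\dots,f_b)$. Since each $f_\rho$ sums to zero, measurement weights may be taken to sum to zero within each group. Call a policy *regular* if its weights come from a finite set of such vectors with rational entries, and its measurements carry independent Gaussian noise of a fixed positive variance. A policy can always add noise, so finite mixtures of regular policies are regular.

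*Step 1: regular policies suffice under any prior on $F$.* Take a linear policy. Under a given prior we may fix its random seed without increasing its expected gap. Let $Z_t$ be the vector of its first $t$ answers. We claim that a sequence of regular $t$-step policies produces estimates converging to $Z_t$ in probability. This is trivial for $t=0$.

Suppose it holds for $t$, and let $\psi$ be any Borel function. By Lusin's theorem, there are continuous $\psi_i$ with $\psi_i(Z_t)\to\psi(Z_t)$ in probability. Continuous mapping and a diagonal choice then give estimates converging to $\psi(Z_t)$ in probability.

Apply this to the next weight vector. Round its estimates to increasingly large and fine rational grids, and measure with noise variance tending to zero. The results converge in probability to the next answer, which proves the claim.

The same reasoning applied to the recommendation reproduces it with probability tending to one. If $\mathrm E\|F\|<\infty$, the expected gaps converge.

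*Step 2: regular policies suffice in the worst case.* The expected gap $R(\pi,F)$ of a regular policy $\pi$ is continuous in $F$, because its transcript law is continuous in total variation. These risk functions form a convex set, and the priors on $\mathcal K^b$ form a weakly compact convex set.

The minimax theorem of Fan (1953) permits interchanging infimum and supremum for a bilinear function on two convex sets, provided one set is compact and the function is continuous in that argument. Together with Step 1, it gives
$$\inf_{\pi\text{ regular}}\sup_FR(\pi,F)=\sup_{\text{priors}}\ \inf_{\pi\text{ regular}}\mathrm ER(\pi,F)\le G_b^{\rm lin}(n_b).$$

*Step 3: implementation.* In either setting, fix $\eta>0$ and a regular policy with score at most $G_b^{\rm lin}(n_b)+\eta$. An integer vector summing to zero is a sum of differences of unit vectors. After padding with zero differences, each measurement of the policy is thus a multiple of an $m$-term contrast of $f_1+\dots+f_b$, for one fixed power of two $m$.

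Split the $g$ groups into blocks of $b$. Choose a power of two $N$ with $N=o(g)$ and $N/(1+\tau^2)\to\infty$. Applied to blocks, Proposition 1 supplies one measurement to each of $(1-o(1))N$ blocks using $N$ replications. The error variance tends to zero, so we can add noise to reach the required level.

The budget $\lfloor\alpha g\rfloor$ therefore suffices to run the regular policy on all but $o(g)$ blocks. The remaining groups contribute $o(g)$ to the expected gap. Letting $\eta\to0$ proves (EC.1). □

### Proof of Proposition 2

Take a linear policy for $\theta=(\theta_1,\dots,\theta_g)$. By Gram–Schmidt, we may assume that its measurement vectors $u_t$ are orthonormal. Put $a^2=\kappa/(1+\kappa)$ and run the policy on $a\theta+\sqrt{1-a^2}\,\theta'$, where $\theta'$ is an independent copy of $\theta$. Call the answers $\xi_t$. The posterior of $\theta$ is
$$\mathrm N\Big(a\sum_{i\le t}\xi_iu_i,\ I-a^2\sum_{i\le t}u_iu_i^\top\Big).$$
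Hence the progress measured against $\theta$ is $a$ times the original progress.

Fix $\rho$. Let $u_t^\rho$ be the corresponding block of $u_t$, and let $B_t=\sum_{i\le t}u_i^\rho(u_i^\rho)^\top\preceq I$. The posterior of $\theta_\rho$ has some mean $\mu_t$ and covariance $\Sigma_t=I-a^2B_t\succ0$. Given the past and $\theta_\rho$, the answer $\xi_t$ is normal with
$$\text{mean }a\langle\Sigma_{t-1}^{-1}u_t^\rho,\theta_\rho-\mu_{t-1}\rangle,\qquad\text{variance }s_t^2=1-a^2(u_t^\rho)^\top\Sigma_{t-1}^{-1}u_t^\rho>0 .$$
It can therefore be generated as a known affine function of a sensing observation with $v_t=a\Sigma_{t-1}^{-1}u_t^\rho/s_t$.

This defines a sensing policy that reproduces the joint law of $\theta_\rho$ and the transcript, and hence the progress in group $\rho$. The Sherman–Morrison formula gives $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+v_tv_t^\top$. At the final time $T$, the energy is thus
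$$\operatorname{tr}(\Sigma_T^{-1}-I)\le\kappa\operatorname{tr}B_T.$$
The expected energies sum over $\rho$ to at most $\kappa n$, so $aV^{\rm lin}(n)\le U(\kappa n)$. □

### Proof of Proposition 3

Stop the policy and return $x_0$ if its energy would exceed $\delta^{-2}$. By Markov's inequality and Lemma EC.1(a), this loses at most $\delta\sigma(1+e)$.

Put $h=\delta^8$. A step $v$ can be split into steps $av$ and $\sqrt{1-a^2}\,v$, whose observations combine to give the original one. By splitting steps and adding at most $h$ energy at the end, we divide the policy into at most $\Lambda$ stages, each of energy exactly $h$. Let $P$ be the joint law of $\theta$ and the transcript, including the seed.

*One stage.* Fix the transcript at the start of a stage. Let $\mu$ be its posterior mean and put $Z=\theta-\mu$. Let $Q$ be the law of the next stage when the policy is fed $\langle v_i,\mu\rangle+\zeta_i$, with independent standard normal $\zeta_i$. Sampling from $Q$ requires no observation.

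Put $b=\sum_i\zeta_iv_i$, so that $\mathrm E_Qb=0$ and $\mathrm E_Q\|b\|^2=h$. Given $\theta$, the true stage has $Q$-density
$$\ell=\exp(X-q/2),\qquad X=\langle b,Z\rangle,\quad q=\sum_i\langle v_i,Z\rangle^2.$$

The new policy draws two independent stages from $Q$, with vectors $b$ and $b'$. It takes one sensing step with
$$v=\frac{\sqrt{\pi/2}}{0.9}\,(b-b')\,\mathbf 1\{\|b-b'\|\le1\}.$$
With probability $0.1$ it keeps one of the two stages at random. Otherwise it keeps the first if the observation exceeds $\langle v,\mu\rangle$, and the second if not. It then continues from the transcript it has kept.

Here $\|v\|\le2$ and $\mathrm E\|v\|^2\le\pi h/0.81\le3.9h$. By symmetry, the kept stage has $Q$-density
$$\tilde\ell=1+0.9\,\mathrm E_{b'}\big[2\Phi(\langle v,Z\rangle)-1\big]\ge0.1$$
given $\theta$.

*Comparison.* Under $P$, given the earlier transcript, $Z$ is centered normal with covariance at most $I$. Take norms with respect to the product of this law and $Q$.

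Lemma EC.2 gives $\mathrm E\exp(\pm X/\sqrt{2h})\le\sqrt2$, and Minkowski's inequality gives $\|q\|_4\le Ch$. Since $|\ell-1-X|\le(X^2+q)e^{|X|}$, we obtain
$$\|\ell-1-X\|_2\le Ch.$$
Next, $|2\Phi(x)-1-\sqrt{2/\pi}\,x|\le|x|^3$ and $\mathrm Eb'=0$. Bounding $\mathbf 1\{\|b-b'\|>1\}$ by $\|b-b'\|^2$, we obtain
$$\|\tilde\ell-1-X\|_2\le C(\mathrm E\|b-b'\|^6)^{1/2}\le Ch^{3/2}.$$

Let $\tilde P$ be the law of $\theta$ and the kept transcript. Relative entropy is at most the $\chi^2$ divergence, so each stage contributes at most $10\|\ell-\tilde\ell\|_2^2\le Ch^2$ to $\mathrm{KL}(P\|\tilde P)$. By the chain rule, the total is at most $C\Lambda h^2\le C\delta^6$. Pinsker's inequality bounds the total variation distance by $C\delta^3$.

The new expected energy is at most $3.9h$ times the expected number of stages under $\tilde P$. This is at most
$$3.9(e+h+Ch\Lambda\delta^3)\le3.9e+C\delta.$$
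Lemma EC.1(b) bounds the remaining loss of progress by $C\delta\sigma(1+e)$. □

### Proof of Proposition 4

*One step.* Let $w=(w_\rho)$ be a fixed vector accessible by exact linear measurements, and let $L$ be a positive integer. Append a known coordinate to form $\bar w=(w,\sqrt L)$, and put $R=\|\bar w\|$.

Measure $\bar w$ along $L$ independent standard normal vectors. Let $k$ be the ceiling of the mean square of the answers. Then measure $S_i=\langle\gamma_i,\bar w\rangle$ along $k$ further independent standard normal vectors, and output
$$z=\sum_{i=1}^kS_i\gamma_i/\|S\|.$$
The expected number of measurements is at most $L+R^2+1=\|w\|^2+2L+1$.

Put $\chi=\|S\|/R$. Decompose each $\gamma_i$ along $\bar w$ and its orthogonal complement. Given $k$ and $S$, this shows that
$$z_\rho\sim\mathrm N(\chi w_\rho/R,\ 1-w_\rho^2/R^2).$$
Given $k$, the variable $\chi^2$ is chi-square with $k$ degrees of freedom. Since $R^2\ge L$,
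$$\mathrm E(\chi/R-1)^2\le\mathrm E(\chi^2/R^2-1)^2=\frac{2\mathrm Ek+\mathrm E(k-R^2)^2}{R^4}\le\frac{10}L.$$
Also $-\log(1-w_\rho^2/R^2)\le w_\rho^2/L$. The formula for Gaussian relative entropy and convexity now give
$$\mathrm{KL}\big(\text{law of }z_\rho\,\big\|\,\mathrm N(w_\rho,1)\big)\le6w_\rho^2/L.\tag{EC.2}$$

*All steps.* Run the sensing policies in parallel for $\Lambda$ steps, padding with zero vectors. At step $t$, apply the procedure to
$$w_{\rho,t}=\langle v_{\rho,t},\theta_\rho-\mu_{\rho,t-1}\rangle,$$
where $\mu_{\rho,t-1}$ is computed from the policy's own transcript by the Gaussian updating formulas. Feed that policy $z_\rho+\langle v_{\rho,t},\mu_{\rho,t-1}\rangle$.

Fix $\rho$ and put $M=\sum_tw_{\rho,t}^2$. Let $\hat P$ be the resulting law of $\theta_\rho$ and its transcript, and let $P$ be the law under true sensing. The updating coefficients are bounded, so $\mathrm E_{\hat P}M<\infty$ by induction on $t$.

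Inequality (EC.2) holds conditionally on all the $\theta$'s and the entire past. Convexity and the chain rule therefore give
$$\mathrm{KL}(\hat P\|P)\le6\,\mathrm E_{\hat P}M/L.$$

Under $P$, each $w_{\rho,t}$ is centered normal given the earlier transcript, with variance at most $\|v_{\rho,t}\|^2\le4$. Hence $\mathrm E_PM\le e_\rho\le4\Lambda$, and Jensen's inequality gives $\mathrm E_Pe^{M/16\Lambda}\le\sqrt2$. For the variable $D$ of Lemma EC.1, its conditional normality and Lemma EC.2 give $\mathrm E_Pe^{|D|/(C\Lambda\sigma)}\le2$.

Apply Lemma EC.3 with $\Gamma=C\Lambda$ and $\lambda=L^{-1/2}$. For both $X=M$ and $X=-D/\sigma$,
$$\mathrm E_{\hat P}X\le\mathrm E_PX+(6\,\mathrm E_{\hat P}M+C\Lambda^2)/\sqrt L.$$
Take $L=\lceil C'\Lambda^4/\delta^2\rceil$ with $C'$ large. The case $X=M$ gives $\mathrm E_{\hat P}M\le e_\rho+\delta$. The other case then bounds the loss by $\delta\sigma$.

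The expected number of measurements is at most $\sum_\rho(e_\rho+\delta)+\Lambda(2L+1)$, as required. □

### Proof of Proposition 5

Write $f(x)=\langle\phi(x),\theta\rangle$ with $\theta\in\mathbb R^p$. The set $\mathcal D=\{\phi(x)-\phi(x')\}$ is finite and symmetric, and its elements have norm at most $\bar\sigma$. Work in $\mathbb R^p\oplus\mathbb R^T$, and let $\mathbf e_1,\dots,\mathbf e_T$ be the unit vectors of the second summand.

Let $\Theta^0$ be standard normal in this space, and let $\gamma_1,\dots,\gamma_T$ be independent standard normals. Run the original policy on the first $p$ coordinates of $\Theta^0$. Call its measurement vectors $a_t$, with $a_t=0$ after it stops.

*Construction.* We define $\psi_t$, $r_t$ and $\Theta^t$ recursively. Put $P_i=I-r_ir_i^\top$ and $a_t'=P_{t-1}\cdots P_1a_t$. Among the vectors
$$\psi=d_1+\dots+d_m+\bar\sigma\sqrt m\,\mathbf e_t,\qquad d_j\in\mathcal D,$$
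choose $\psi_t$ to minimize the distance from $a_t'$ to $\mathcal S_t=\operatorname{span}(\psi_1,\dots,\psi_t)$. Let $R_t$ be the component of $a_t'$ orthogonal to $\mathcal S_t$, and set
$$r_t=R_t/\|R_t\|,\qquad\omega_t=\langle r_t,\Theta^{t-1}\rangle,\qquad\Theta^t=\Theta^{t-1}+(\gamma_t-\omega_t)r_t.$$
If $R_t=0$, set $r_t=0$ and $\omega_t=\gamma_t$. By induction, $\mathbf e_t$ is orthogonal to both $a_t'$ and $\mathcal S_{t-1}$.

*Step 1: the residual has little effect on any difference.* We show that
$$|\langle r_t,d\rangle|\le3\bar\sigma/\sqrt m\qquad\text{for all }d\in\mathcal D.\tag{EC.3}$$
Let $\Pi$ project onto $\mathcal S_{t-1}^\perp$, and write $R_t=\Pi(a_t'-\beta\psi_t)$. Negating all the $d_j$ preserves the distance, so we choose the minimizer with $\beta\ge0$. If $\beta=0$, comparison with $d_1=\dots=d_m=d$ shows that $\langle R_t,d\rangle=0$.

If $\beta>0$, replacing $d_j$ by $d$ cannot reduce the distance. Hence $\|R_t\|^2\le\|R_t-\beta\Pi(d-d_j)\|^2$, which gives
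$$\langle R_t,d-d_j\rangle\le2\beta\bar\sigma^2.$$
We also have $\langle R_t,\mathbf e_t\rangle=-\beta\bar\sigma\sqrt m$. Since $R_t\perp\psi_t$, it follows that $\sum_j\langle R_t,d_j\rangle=\beta m\bar\sigma^2$. Averaging over $j$ yields
$$\langle R_t,d\rangle\le3\beta\bar\sigma^2\le3\bar\sigma\|R_t\|/\sqrt m.$$
Symmetry of $\mathcal D$ proves (EC.3).

*Step 2: the transcript can be recovered.* For $i\ge j$ we have $r_i\perp\psi_j$. Thus $o_j=\langle\psi_j,\Theta^i\rangle$ is the same for all $i\ge j-1$.

Since $\Theta^{i-1}=P_i\Theta^i+\omega_ir_i$, the answer $\langle a_t,\Theta^0\rangle$ equals $\langle a_t',\Theta^{t-1}\rangle$ plus a known combination of $\omega_1,\dots,\omega_{t-1}$. Moreover, $a_t'\in\mathcal S_t+\mathbb Rr_t$. The answer is therefore a function of the seed, $o_1,\dots,o_t$ and $\omega_1,\dots,\omega_t$. So are $\psi_{t+1}$ and $r_{t+1}$.

*Step 3: the law is preserved.* We claim that $(\Theta^t,\omega_1,\dots,\omega_t)$ is standard normal and independent of the seed. Assume this for $t-1$, and condition on the seed, $\omega_1,\dots,\omega_{t-1}$ and $o_1,\dots,o_{t-1}$.

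The $o_j$ are adaptive linear measurements of $\Theta^{t-1}$. Its projection on $\mathcal S_{t-1}^\perp$ therefore remains standard normal. The vector $r_t$ is now fixed and lies in that subspace. Exchanging the $r_t$-coordinate with the independent $\gamma_t$ preserves the joint law, which proves the claim.

*Conclusion.* Regard the first $p$ coordinates of $\Theta^T$ as the true $\theta$, the others as observation noise, and the $\omega_t$ as the new policy's own random numbers. Each $o_t$ is then an $m$-term contrast with an independent $\mathrm N(0,m\bar\sigma^2)$ error.

By Step 2, the new policy can reproduce the original transcript, stopping time and recommendation. By (EC.3), the loss of progress is at most
$$\mathrm E\max_{d\in\mathcal D}|\langle d,\Theta^T-\Theta^0\rangle|\le\frac{3\bar\sigma}{\sqrt m}\sum_t\mathrm E|\gamma_t-\omega_t|\le\frac{4\bar\sigma T}{\sqrt m}.\qquad□$$

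### Proof of Theorem 2

The upper bound is Proposition 2 with $\kappa=1$, and the first inequality follows from concavity. It remains to analyze Algorithm 1. Put $\delta=c\varepsilon/\alpha$. Call a quantity *polynomial* if it is at most $\delta^{-C}$.

Choose sensing policies whose expected energies sum to at most $n/4$ and whose total progress is within $\delta\sigma g$ of $U(n/4)$. After Proposition 3, the total expected energy is at most $0.975n+C\delta g$, and the total loss is at most $C\delta\sigma n$.

Partition the groups into blocks of size between $B$ and $2B$. Take $B$ polynomial and large enough that the overhead in Proposition 4 is at most $\delta B$. The block policies then use at most $0.975n+C\delta g$ measurements in expectation, and lose a further $\delta\sigma g$.

Each block has a polynomial expected number of measurements, and its differences have variance at most $\bar\sigma^2=2B\sigma^2$. By Markov's inequality and Lemma EC.1(a), we can cap its measurements at a polynomial $T$ with loss at most $\delta\sigma$. Proposition 5, with a polynomial power of two $m$, loses at most another $\delta\sigma$ per block.

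Let $N=2^r$ be the least power of two satisfying
$$N\ge(2m)^3,\qquad N\ge4m\tau^2/\sigma^2,\qquad N':=\lfloor(1-2e^{-r/5000})N\rfloor\ge N/(1+\delta).$$
Then $N\le\delta^{-C}(1+\tau^2/\sigma^2)$.

In each round, use Proposition 1 to serve $N'$ unfinished blocks, or all of them if fewer remain. The error variance is at most $m\bar\sigma^2$, and we add noise to make it equal. The errors are independent, so the blocks run independently with the correct laws.

A round that is not full serves every unfinished block, so there are at most $T$ such rounds. If $H$ is the total number of contrasts requested, the number of replications is at most $(1+\delta)H+NT$. Condition (1) ensures that $NT\le\delta g$.

By Chebyshev's inequality, $H\le\mathrm EH+\delta g$ except with probability $p\le T^2/(\delta^2g)$. Outside the exceptional event, the number of replications is at most
$$(1+\delta)(0.975n+C\delta g)+\delta g\le n$$
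when $c$ is small. On the exceptional event, returning $\boldsymbol x_0$ loses at most $\bar\sigma\sqrt{p(1+T)}\le\delta\sigma$ per block, by Lemma EC.1(a) and (1).

The total loss is at most $C\delta\sigma n\le\varepsilon\sigma g$. □

### Proof of the Remark

Reveal the additive part at the start. Reveal $W(\boldsymbol x)$ whenever $\boldsymbol x$ is first simulated or recommended. The revealed values are independent normals, so
$$\mathrm E|W(\hat{\boldsymbol x})|\le\tau\sqrt{2\log(2n+2)}\le\varepsilon\sigma g/4$$
by (1). A linear policy for the additive part can generate $W$ itself. This proves the upper bound.

For the lower bound, reserve the $O(\log n)$ groups with the smallest energy allocations. Each of these allocations is at most $\alpha$. By Lemma EC.1, abandoning these groups loses $O(\sigma\sqrt\alpha\log n)\le\varepsilon\sigma g/4$.

Use the reserved groups to write the round number and the run index $t$ in binary. Within a round, their contributions have Fourier support on vectors of weight at most one, so they affect no contrast. All simulated solutions are now distinct, and $W$ acts as independent noise. Apply the preceding proof with $\varepsilon/2$. □

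## EC.3. Proofs for Section 5

### Proof of Theorem 3

For a box $B$, let $f_B$ be the field whose precision $Q_B$ is the restriction of $I-A/4$ to $B$, extended by zero outside $B$. We use two standard facts (Biskup 2020).

- The variances are at most $C\log K$.
- If $B'$ and $B''$ are disjoint, nonadjacent boxes in $B$, then $f_B=h_B+f_{B'}+f_{B''}$ with independent terms. Here $h_B$ is the conditional mean given the values outside $B'\cup B''$.

*Upper bounds.* Take $\sigma^2=C\log K$. Lemma EC.1, applied to the whole objective, gives $V(n)\le\sigma\sqrt{gn}$. The Gaussian maximal inequality in each group gives $V(n)\le\mathrm E[-\min y]\le Cg\log K$. Note that $\log|\mathcal X|=2g\log K$.

*Lower bound.* By monotonicity, we may assume that $\alpha=n/g\le\log K$. Put
$$J=\min\{\lfloor\alpha\rfloor,\lfloor\log_{100}K\rfloor\},\qquad\lambda=\lfloor K^{1/J}\rfloor\ge100.$$
Build a binary tree of boxes rooted at the whole square. The two children at depth $j$ have side $\ell=\lambda^{J-j}$. Their centers are at sup-norm distance at least $\lambda\ell/4$ from each other and from the complement of their parent. The leaves are single points.

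Apply the Markov decomposition along this tree. For a box $B$ with children $B'$ and $B''$, let $\Delta_B$ be the average of $h_B$ over the leaves in $B'$ minus its average over the leaves in $B''$. This is a linear functional of the field.

To bound its variance, let $q$ equal one within distance $2\ell$ of the center of $B'$ and zero beyond distance $\lambda\ell/8$. In between, interpolate linearly in the logarithm of the distance. Then
$$q^\top Q_Bq=\tfrac14\sum_{\text{edges}}(\nabla q)^2\le C/\log\lambda,$$
and $Q_Bq$ vanishes on $B'\cup B''$.

Therefore $X=q^\top Q_Bf_B=q^\top Q_Bh_B$ has variance at most $C/\log\lambda$, and $\operatorname{Cov}(X,h_B(x))=q(x)$. It follows that $\operatorname{Cov}(X,\Delta_B)=1$, so $\operatorname{Var}\Delta_B\ge c\log\lambda$.

Starting at the root, measure $\Delta_B$ and move to the child with the smaller average. Later moves are fair coin flips independent of $h_B$. The final point is thus uniform among that child's leaves, and $h_B$ contributes expected progress $\mathrm E|\Delta_B|/2$. The residual field at the final leaf has mean zero and is independent of all the moves.

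With $J\le\alpha$ measurements per group, we obtain
$$V^{\rm lin}(n)\ge cgJ\sqrt{\log\lambda}\ge cg\sqrt{\alpha\log K}.$$
Inequality (2), with a small constant $\varepsilon$, gives the same order for $V(n)$. Taking $\alpha=\lfloor\log K\rfloor$ also gives the lower bound on $\mathrm E[-\min y]$. □

### Proof of Theorem 4

We use a tree-indexed field observed at its leaves, as in Addario-Berry and Maillard (2020, Section 4), with an added independent term at each leaf. Put
$$r=\lceil\log^2\alpha\rceil,\qquad d=\lfloor\alpha/r\rfloor,\qquad a=(\log\alpha)/\alpha.$$
A component is $x=(x_1,\dots,x_d)$ with $x_\ell\in\{-1,1\}^r$. Define
$$f(x)=a\sum_{\ell=1}^d\langle\theta_{x_{<\ell}},x_\ell\rangle+\nu(x).$$
There is one standard normal vector $\theta_{x_{<\ell}}\in\mathbb R^r$ for each prefix and one standard normal $\nu(x)$ for each component, all independent. For large $\alpha$, we have $\operatorname{Var}f(x)\le2$, so $\sigma^2=8$ is valid.

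(a) A linear policy measures the $r$ coordinates at its current prefix, chooses the opposite signs, and repeats. It uses $rd\le\alpha$ measurements and makes progress $ard\sqrt{2/\pi}\ge c\log\alpha$. Apply (2) with $\varepsilon=1/2$.

(b) Strengthen the slice policy by telling it $f_\rho$ at every component it uses, including those it recommends. Let $T_\rho$ be the number of distinct components evaluated in group $\rho$, and put $B=\alpha^3/\log^6\alpha$. Then $\sum_\rho T_\rho\le gB+2g\le3gB$.

Fix one group, treat the others as part of the seed, and write $T=T_\rho$. Fix a level $\ell$ and condition on the vectors $\theta$ at all other levels. Each new evaluation is then a sensing step on one vector $\theta_{x_{<\ell}}$. It has energy $a^2r$, and the fresh value $\nu(x)$ acts as its noise.

Number these vectors in the order of their first visits. Let $\mu_{ij}$ be the posterior mean of the $i$th vector just before its $j$th visit. At that visit,
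$$|\langle\theta_{x_{<\ell}},x_\ell\rangle|\le\sqrt r\,\|\mu_{ij}\|+\sqrt r\,|Z_{ij}|=ar\sqrt{j-1}\,H_{ij}+\sqrt r\,|Z_{ij}|.$$
Here $Z_{ij}$ is conditionally centered normal with variance at most one, and $H_{ij}=\|\mu_{ij}\|/(a\sqrt{r(j-1)})$, with $H_{i1}=0$. Set both variables to zero for visits that never occur. Both arrays satisfy the hypothesis of Lemma EC.4, the array $H$ by Lemma EC.2.

Consider the first evaluation that agrees with $\hat x$ through level $\ell$. Let $J_\ell$ be the number of earlier evaluations that agree with $\hat x$ through level $\ell-1$. Each of them first differs from $\hat x$ at level $\ell$, so $\sum_\ell J_\ell\le T$.

Apply the displayed bound at this first evaluation, where $j-1=J_\ell$. Lemma EC.4 also bounds $\mathrm E|\nu(\hat x)|$. By Cauchy–Schwarz,
$$\mathrm E|f(\hat x)|\le C\sqrt{\log(2+\mathrm ET)}\,\Big(1+ad\sqrt r+a^2r\sum_\ell\sqrt{\mathrm EJ_\ell}\Big).$$
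Our parameters satisfy $ad\sqrt r\le1$ and
$$a^2r\sum_\ell\sqrt{\mathrm EJ_\ell}\le a^2r\sqrt{d\,\mathrm ET}\le C\sqrt{\mathrm ET/B}.$$

Summing over groups, and using Cauchy–Schwarz and concavity of the logarithm, bounds the progress by
$$C\Big(\sum_\rho\log(2+\mathrm ET_\rho)\Big)^{1/2}\Big(\sum_\rho(1+\mathrm ET_\rho/B)\Big)^{1/2}\le Cg\sqrt{\log\alpha}.\qquad□$$
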